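\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}
\newcommand{\OWA}{\mathrm{OWA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{Global cut problems with uncertain costs and arbitrary OWA weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with minimizing the Ordered Weighted Average (OWA) of the costs of a solution under $K$ scenarios, where $K$ is unbounded. For paths, spanning trees, assignments and $s$-$t$ cuts, no approximation is possible even when OWA is the median. It is shown that global cuts behave differently. For every weight vector, the OWA of a cut in a graph or hypergraph on $n$ vertices is approximable within $O(\log n)$. The same holds for arbitrary symmetric submodular costs under hereditary constraints. The algorithm is deterministic and runs in time $K^{O(L\log n)}$ times a polynomial, where $L$ is the number of scales of the cumulative weights. It is thus quasi-polynomial for the median, for all quantiles, and whenever the positive weights are at least inverse polynomial in~$K$. Under the Exponential Time Hypothesis the exponent can be neither $o(L)$ nor $o(\log n/(\log\log n)^2)$, even if an exponential ratio is allowed. For slowly growing weights a polylogarithmic ratio is obtained in randomized polynomial time.
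\end{abstract}

\section{Introduction}

When the costs in a combinatorial optimization problem are uncertain, they are often described by a list of $K$ scenarios. A solution then has $K$ costs, which must be combined into one number. The \emph{Ordered Weighted Averaging} operator of Yager~\cite{Y88} sorts these costs and multiplies the $k$th largest by a weight $w_k$. Nonincreasing weights give convex criteria, such as the maximum and the average. Other weights give the median, the quantiles (the value at risk) and the trimmed means. These are the criteria to use when some scenarios may be outliers, because they let each solution disregard the scenarios in which it performs worst.

Kasperski and Zieli\'nski~\cite{KZ15} asked how the complexity of minimizing OWA depends on the weights. They gave a $w_1K$-approximation algorithm for nonincreasing weights. For nondecreasing weights and for the median, they proved that the shortest path, spanning tree, assignment and $s$-$t$ cut problems cannot be approximated at all, unless P=NP. They closed by suggesting that the structure of the underlying problem could lead to finer results. For the nonconvex criteria there seems to be little room for this, since their reduction needs only a sequence of independent binary choices, which most problems can express. It is natural to ask whether any basic problem with exponentially many solutions can be approximated well for general weights.

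We show that the global minimum cut problem can, and so can the minimization of any symmetric submodular function. The ratio is $O(\log n)$, where $n$ is the number of vertices. It depends neither on the weights nor on the number of scenarios.

The difficulty is that we do not know which scenarios an optimal solution disregards. For the median there are exponentially many possibilities. Our algorithm inspects a few candidate cuts. If all of them are poor, then it guesses some scenarios in which the optimum is cheap and many candidates are expensive, and uses them to contract vertices. For a quantile, one such round needs only polynomially many guesses. A round may, however, contract very few vertices. The main point of the proof is that $O(\log n)$ rounds are nevertheless enough.

The results are arranged as follows. In Section~\ref{seccon} we describe the contraction procedure and bound its number of rounds. In Section~\ref{secarb} we approximate several quantiles simultaneously and derive our main result, Theorem~\ref{thmmain}, which covers all weight vectors. For polynomially bounded costs we also construct one list of quasi-polynomial size that serves all weight vectors at once. In Section~\ref{secslow} we give polynomial time algorithms for slowly growing weights. In Section~\ref{seclow} we show that, for general weights, the superpolynomial running time cannot be avoided.

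\section{Problem formulation}

Let $V$ be a set of $n\geq 2$ vertices. A function $h$ on the subsets of $V$ is a \emph{connectivity function} if $h(\emptyset)=0$ and $h$ is symmetric and submodular, that is,
$$h(A)=h(V\setminus A),\qquad h(A\cup B)+h(A\cap B)\leq h(A)+h(B)\qquad\text{for all } A,B\subseteq V.$$
Taking $B=V\setminus A$ shows that $h\geq 0$. Hence
\begin{equation}\label{subadd}
h(A\cup B)\leq h(A)+h(B)\quad\text{and}\quad h(A\cap B)\leq h(A)+h(B).
\end{equation}
A nonnegative combination of connectivity functions is again a connectivity function. The basic example is the total cost of the edges between $A$ and $V\setminus A$ in an undirected graph with nonnegative costs. Other examples are the cut function of a hypergraph, the cut-rank function of a graph, and $r(A)+r(V\setminus A)-r(V)$ for a matroid rank function~$r$.

We are given $K\geq 2$ \emph{scenarios} $f_1,\dots,f_K$, not necessarily distinct, each of which is an integer valued connectivity function. The set $\Phi\neq\emptyset$ of \emph{feasible solutions} consists of nonempty proper subsets of~$V$. We assume that it is \emph{hereditary}, which means that every nonempty subset of a feasible set is feasible. For instance, $\Phi$ may impose an upper bound on the size of a set. The scenarios and $\Phi$ are accessed by value and membership oracles.

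Write $[K]=\{1,\dots,K\}$, and let $f_{(k)}(S)$ be the $k$th largest of $f_1(S),\dots,f_K(S)$. Given nonnegative rational weights $\pmb{w}=(w_1,\dots,w_K)$ with sum~1, we study the problem
$$\textsc{Min-Owa Symmetric Cut}:\quad \OPT=\min_{S\in\Phi}\OWA(S),\qquad \OWA(S)=\sum_{k\in[K]}w_kf_{(k)}(S).$$
If the scenarios are cut functions of a graph and all nonempty proper subsets are feasible, then we get \textsc{Min-Owa Global Cut}. This is the problem \textsc{Min-Owa}~$\mathcal{P}$ of~\cite{KZ15} in which $\mathcal{P}$ is the global minimum cut problem.

Let $U=\max\{2,\max_j\sum_{v\in V}f_j(\{v\})\}$. By~(\ref{subadd}), no cost exceeds $U$. The size $|I|$ of an instance is $n+K+\log U$ plus the encoding length of the weights. All logarithms are to base~2.

The running time will depend on one parameter of the weights. Put $W_k=w_1+\dots+w_k$. Let $k_1$ be the first index with $W_{k_1}>0$, and let $k_{\ell+1}$ be the first index with $W_{k_{\ell+1}}>2W_{k_\ell}$, as long as there is one. The length $L=L(\pmb{w})$ of the sequence $k_1<\dots<k_L$ is the \emph{number of scales} of $\pmb{w}$. It is at most the number of positive weights, and at most $1+\log(1/w_{k_1})$. Table~\ref{tabsc} gives some examples.

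\begin{table}[ht]
\centering
\caption{The number of scales for some criteria.}\label{tabsc}
\begin{tabular}{lll}
\hline
Criterion & Weights & Scales\\ \hline
$k$th largest cost & $w_k=1$ & $L=1$\\
Median & $w_{\lfloor K/2\rfloor+1}=1$ & $L=1$\\
Hurwicz & $w_1+w_K=1$ & $L\leq 2$\\
Trimmed mean & equal on an interval, zero elsewhere & $L\leq 1+\log K$\\
Polynomial precision & each $w_k$ is $0$ or at least $K^{-c}$ & $L\leq 1+c\log K$\\ \hline
\end{tabular}
\end{table}

\begin{obs}\label{obsT}
Suppose that a procedure, given $T>0$, returns $S\in\Phi$ with $\OWA(S)\leq\beta T$ whenever $T\geq\OPT$, where $\beta\geq 1$. Then $O(|I|+\log\beta)$ calls to it give a $2\beta$-approximate solution.
\end{obs}
Indeed, every positive value of OWA lies in $[w_{k_1},U]$. We try all powers of two in $[w_{k_1}/(4\beta),2U]$ and keep the best solution. If $\OPT>0$, then one of them lies in $[\OPT,2\,\OPT]$. If $\OPT=0$, then the smallest one gives a solution of value less than $w_{k_1}$, and so of value~0.

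\section{Known complexity results}

For nonincreasing weights, the ratio $w_1K$ of~\cite{KZ15} has been improved in various cases by aggregating scenarios~\cite{CGKZ} and by comparing OWA with $p$-norms~\cite{BGKZ}. The min-max shortest path problem has a polylogarithmic approximation in quasi-polynomial time~\cite{LXZ24}, with a nearly matching lower bound~\cite{CMM26}. The Hurwicz criterion and the $k$th largest cost reduce to $K$ and $\binom{K}{k-1}$ min-max problems, respectively~\cite{BGKZ,KZ15}. None of these methods gives an efficient algorithm for the median.

A single connectivity function can be minimized over the nonempty proper subsets in polynomial time, as shown by Queyranne~\cite{Q98}. Goemans and Soto~\cite{GS13} extended this to hereditary families. The min-max global cut problem in graphs is polynomially solvable for constant $K$ and strongly NP-hard for unbounded~$K$~\cite{ABV08,AZ06}.

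The work closest to ours concerns \textsc{Global Label Min-Cut}, also called hedge connectivity. Each edge of a multigraph has one of $p$ labels, and we seek a cut whose edges carry the fewest labels. Ghaffari, Karger and Panigrahi~\cite{GKP17} solved this problem in randomized quasi-polynomial time and gave a randomized polynomial time approximation scheme. In our terms, their exact algorithm decides whether the $k$th largest cost of some cut is zero. It can also be applied with label $j$ placed on the edges whose cost under scenario $j$ exceeds a guessed threshold. This handles one quantile in a graph, with a ratio equal to the number of edges. We are not aware of an earlier polylogarithmic ratio for the median. We will use the following lower bound.

\begin{thm}[Jaffke et al.~\cite{J23}]\label{thmjaffke}
Unless the Exponential Time Hypothesis (ETH) fails, \textsc{Global Label Min-Cut} with $n$ vertices and $p$ labels cannot be solved in time $(np)^{o(\log n/(\log\log n)^2)}$.
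\end{thm}

We also need the \emph{Lov\'asz extension} of a connectivity function $h$, which is given by
$$\hat h(x)=\int_{-\infty}^{\infty}h(\{v: x_v>\theta\})\,d\theta,\qquad x\in\mathbb{R}^V.$$
It equals $h(S)$ on the characteristic vector of $S$. It is the maximum of the linear functions defined by the vertices of the base polytope of $h$, and the greedy algorithm finds a maximizing vertex~\cite{L83}. In particular, $\hat h$ is subadditive and positively homogeneous. For a real number $a$, let $|x-a|$ be the vector with entries $|x_v-a|$. Then
\begin{equation}\label{fold}
\hat h(|x-a|)\leq\hat h(x).
\end{equation}
To see this, note that negative levels contribute nothing to the left-hand side. For $\theta\geq 0$, symmetry and~(\ref{subadd}) give $h(\{|x-a|>\theta\})\leq h(\{x>a+\theta\})+h(\{x\geq a-\theta\})$, and it remains to integrate.

\section{The contraction procedure}\label{seccon}

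In this section the weights play no role. We think of an unknown set $S^*\in\Phi$, about which we collect inequalities of the form $h(S^*)\leq 1$.

\subsection{Merging blocks}

A \emph{state} is a pair $(\cQ,\cH)$, where $\cQ$ is a partition of $V$ into \emph{blocks} and $\cH$ is a finite set of rational valued connectivity functions. It is \emph{consistent} with $S^*$ if $S^*$ is a union of blocks and $h(S^*)\leq 1$ for all $h\in\cH$. If a vector $x$ is constant on a block $A$, then $x(A)$ denotes its value there.

Two blocks $A\neq B$ are \emph{separable} if there is $x\in[0,1]^V$, constant on every block, such that
\begin{equation}\label{sep}
x(A)=0,\qquad x(B)=1,\qquad \hat h(x)\leq 1\quad\text{for all }h\in\cH.
\end{equation}
By~(\ref{fold}) with $a=1$, the order of $A$ and $B$ does not matter. The vectors in question form a rational polytope, for which the greedy algorithm provides a separation oracle. So separability can be tested in polynomial time by the ellipsoid method~\cite{GLS88}. For graphs the test is a linear program of polynomial size.

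A state is \emph{reduced} if every two blocks are separable and at most one block is infeasible. We \emph{reduce} a state by merging two inseparable blocks, or two infeasible blocks, for as long as possible. The second rule is the one used in~\cite{GS13}.

\begin{obs}\label{obsred}
Reducing a state preserves consistency with any $S^*\in\Phi$.
\end{obs}
Indeed, a block outside $S^*$ and a block inside $S^*$ are separable, by the characteristic vector of~$S^*$. Also, all blocks inside $S^*$ are feasible. So neither rule merges blocks from different sides.

\subsection{Isolating a block}

For a nonempty set $C\subseteq V$, define its \emph{potential} in the state $(\cQ,\cH)$ as
$$\varphi(C)=8\lfloor\log|C|\rfloor+\max_{h\in\cH}h(C),$$
where the maximum is 0 if $\cH$ is empty.

\begin{lem}\label{lemiso}
In a reduced state, every union $C$ of at least two blocks contains two distinct blocks whose potentials are at most $\varphi(C)+24$.
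\end{lem}

It is well known that among $m$ distinct 0-1 vectors, some vector is distinguished from all the others by $\log m$ coordinates (see, e.g.,~\cite{KLRS96}). One repeatedly splits the family and keeps the smaller part. Our proof is a fractional and weighted version of this argument.

\begin{proof}
Fix any block $A_0\subseteq C$. We will find a block $A\subseteq C$ with $A\neq A_0$ and $\varphi(A)\leq\varphi(C)+24$. A second application, with $A$ in place of $A_0$, then proves the lemma.

Put $\pi(A_0)=3|C|$, and $\pi(B)=|B|$ for the other blocks $B\subseteq C$. These numbers sum to less than $4|C|$. We will choose vectors $x^1,x^2,\dots$, each satisfying~(\ref{sep}) for some pair of blocks. After $s$ of them have been chosen, define for blocks $A,B\subseteq C$
$$D_s(A,B)=3\sum_{i=1}^s|x^i(A)-x^i(B)|,\qquad Z_s(A)=\sum_{B\in\cQ,\,B\subseteq C}\pi(B)\,2^{-D_s(A,B)}.$$
Note that $D_s$ satisfies the triangle inequality. We maintain a current block $A\subseteq C$ such that
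\begin{equation}\label{inv}
Z_s(A)<(3/4)^s\cdot 4|C|.
\end{equation}
For $s=0$ any block will do.

Suppose that some block $A'\subseteq C$, $A'\neq A$, has $D_s(A,A')<1$. Since the state is reduced, there is a vector $x$ as in~(\ref{sep}) with $x(A)=0$ and $x(A')=1$. Set $x^{s+1}=x$. For every block $B\subseteq C$,
$$D_{s+1}(A,B)=D_s(A,B)+3x(B),\qquad D_{s+1}(A',B)\geq D_s(A,B)-1+3(1-x(B)).$$
By convexity, $8^{-t}+8^{-(1-t)}\leq 9/8$ for $t\in[0,1]$. Therefore
$$2Z_{s+1}(A)+Z_{s+1}(A')\leq 2\sum_B\pi(B)\,2^{-D_s(A,B)}\left(8^{-x(B)}+8^{-(1-x(B))}\right)\leq\frac94\,Z_s(A).$$
So one of $Z_{s+1}(A)$ and $Z_{s+1}(A')$ is at most $\frac34Z_s(A)$. We make the corresponding block current, which preserves~(\ref{inv}).

Since $Z_s(A)\geq\pi(A)\geq 1$, the process stops. Let $s$ and $A$ be the final values. We have $s\geq 1$, because $D_0=0$ and $C$ contains two blocks. Hence $\pi(A)<3|C|$ by~(\ref{inv}), and so $A\neq A_0$ and $\pi(A)=|A|$. Using~(\ref{inv}) again, together with $\log(4/3)>3/8$, we get
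\begin{equation}\label{steps}
3s\leq 8\log\frac{4|C|}{|A|}\leq 24+8\lfloor\log|C|\rfloor-8\lfloor\log|A|\rfloor.
\end{equation}

Consider the vector $y=3\sum_{i=1}^s|x^i-x^i(A)|$. It is 0 on $A$. It is at least 1 on $C\setminus A$, because the process has stopped. Thus $A=C\cap\{y\leq\theta\}$ for every $\theta\in(0,1)$. For $h\in\cH$, symmetry and~(\ref{subadd}) yield $h(A)\leq h(C)+h(\{y>\theta\})$. We integrate over $\theta\in(0,1)$, and then apply the subadditivity of $\hat h$ and~(\ref{fold}):
$$h(A)\leq h(C)+\hat h(y)\leq h(C)+3\sum_{i=1}^s\hat h(x^i)\leq h(C)+3s.$$
This holds for all $h\in\cH$, so~(\ref{steps}) gives $\varphi(A)\leq\varphi(C)+24$.
\end{proof}

\subsection{The number of rounds}

For the rest of the paper we fix
$$R=768\lceil\log n\rceil,\qquad \rho=8\lfloor\log n\rfloor+24(R+1)=O(\log n).$$
We make no attempt to optimize the constants. The \emph{contraction procedure} builds reduced states $(\cQ_r,\cH_r)$, with potentials $\varphi_r$, for $r=0,\dots,R$. State~0 is obtained by reducing the partition into singletons with $\cH_0=\emptyset$. A block $A\in\cQ_r$ is \emph{light} in state $r$ if
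$$\varphi_r(A)\leq\rho-24r.$$
A feasible light block is a \emph{candidate}. For $r=0,\dots,R-1$, round $r$ consists of three steps.
\begin{enumerate}
\item If some candidate of state $r$ is acceptable, then return it.
\item Form $\cH_{r+1}$ by adding some connectivity functions to $\cH_r$.
\item Reduce $(\cQ_r,\cH_{r+1})$ to obtain state $r+1$.
\end{enumerate}
Each application will specify which sets are acceptable and which functions are added. A function $h$ \emph{rejects} a set $A$ if $h(A)>\rho$. A completed round is \emph{productive} if the functions added in it reject at least a $1/192$ fraction of its candidates.

\begin{thm}\label{thmrounds}
Let $S^*\in\Phi$. If every completed round is productive and every added function satisfies $h(S^*)\leq 1$, then the procedure returns an acceptable set.
\end{thm}
\begin{proof}
Suppose that all $R$ rounds are completed. By Observation~\ref{obsred}, all states are consistent with $S^*$, so each has at least two blocks. Let $m_r$ be the number of light blocks in state $r$. We have $\varphi_r(V)+24=8\lfloor\log n\rfloor+24\leq\rho-24r$ for $r\leq R$. Hence Lemma~\ref{lemiso} with $C=V$ gives
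\begin{equation}\label{two}
m_r\geq 2,\qquad r=0,\dots,R.
\end{equation}
At most one block is infeasible. So round $r$ has at least $m_r-1\geq m_r/2$ candidates, and at least $m_r/384$ light blocks are rejected in it.

Let $C$ be a light block of state $r+1$. Since $\cH_r\subseteq\cH_{r+1}$,
$$\varphi_r(C)\leq\varphi_{r+1}(C)\leq\rho-24r-24.$$
If $C$ is also a block of state $r$, then it was light there and was not rejected. The number $a$ of such blocks is therefore at most $m_r-m_r/384$. Otherwise $C$ is a union of at least two blocks of state $r$, and by Lemma~\ref{lemiso} it contains two light blocks of that state. As the blocks of state $r+1$ are disjoint, $a+2(m_{r+1}-a)\leq m_r$. Thus
$$m_{r+1}\leq\frac{m_r+a}{2}\leq\left(1-\frac1{768}\right)m_r.$$
It follows that $m_R\leq ne^{-R/768}\leq 1$, which contradicts~(\ref{two}).
\end{proof}

\section{The problem with arbitrary weights}\label{secarb}

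\subsection{The quantile criteria}

Suppose that $f_{(k)}(S^*)\leq\tau$, while a candidate $A$ has $f_{(k)}(A)>\rho\tau$. Then at least $k$ scenarios are expensive for $A$, and fewer than $k$ are expensive for $S^*$. So some function $f_j/\tau$ rejects $A$ and is at most 1 on $S^*$. The next lemma shows that one guess supplies such scenarios for a constant fraction of all candidates. The distinction between frequent and infrequent indices in its proof follows ideas of Fredman and Khachiyan~\cite{FK96} and of~\cite{GKP17}.

\begin{lem}\label{lemguess}
Let $k\in[K]$, and let $N_1,\dots,N_m\subseteq[K]$ have at least $k$ elements each. One can construct in polynomial time a family of at most $65K^2$ subsets of $[K]$ with the following property. For every $B\subseteq[K]$ with $|B|<k$, some member of the family is disjoint from $B$ and meets at least $m/192$ of the sets $N_i$.
\end{lem}
\begin{proof}
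For $m=0$ take the family $\{\emptyset\}$. Otherwise let $J_0$ be the set of indices that belong to at least $m/2$ of the sets $N_i$. We put $\{j\}$ into the family for each $j\in J_0$. This takes care of every $B$ that does not contain $J_0$. So assume that $J_0\subseteq B$, in which case $d=k-|J_0|\geq 1$.

Choose a prime $P\in[4K,8K]$. For all $a,b\in\{0,\dots,P-1\}$, add to the family the set
$$J_{a,b}=\bigl\{j\in[K]\setminus J_0:\ (aj+b)\bmod P<\lfloor P/(4d)\rfloor\bigr\}.$$
The family does not depend on $B$ and has at most $K+64K^2$ members. Let $J=J_{a,b}$ for uniformly random $a$ and $b$. The events $j\in J$, for $j\notin J_0$, are pairwise independent and have a common probability $q\in[1/(8d),1/(4d)]$.

The set $B'=B\setminus J_0$ has fewer than $d$ elements, so $\sum_i|N_i\cap B'|<dm/2$. Hence at least $m/3$ indices $i$ satisfy $|N_i\cap B'|\leq 3d/4$. Fix such an $i$. Since $|N_i\setminus J_0|\geq d$, there is a set $N'\subseteq N_i\setminus B$ of size $\lceil d/4\rceil$. We have $|N'\cup B'|\leq 2d$, and so for each $j\in N'$
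$$\Pr[J\cap(N'\cup B')=\{j\}]\geq q-2dq^2\geq\frac q2\geq\frac1{16d}.$$
These events are disjoint. Each of them implies that $J$ meets $N_i$ and avoids $B$, which therefore happens with probability at least $1/64$. Summing over $i$, we see that some $J_{a,b}$ avoids $B$ and meets at least $m/192$ of the sets.
\end{proof}

\begin{thm}\label{thmquant}
Let ranks $k_1,\dots,k_L\in[K]$ and positive rationals $\tau_1,\dots,\tau_L$ be given. Suppose that some $S^*\in\Phi$ satisfies $f_{(k_\ell)}(S^*)\leq\tau_\ell$ for all $\ell\in[L]$. Then a set $S\in\Phi$ with
$$f_{(k_\ell)}(S)\leq\rho\,\tau_\ell\quad\text{for all }\ell\in[L]$$
can be found deterministically in time $K^{O(L\log n)}$ times a polynomial in the input length.
\end{thm}
\begin{proof}
We run the contraction procedure, calling a set acceptable if it satisfies the required inequalities. If no candidate is acceptable, then we assign each candidate $A$ to one index $\ell$ with $f_{(k_\ell)}(A)>\rho\tau_\ell$. The set $N(A)=\{j: f_j(A)>\rho\tau_\ell\}$ has at least $k_\ell$ elements. For each $\ell$, we apply Lemma~\ref{lemguess} with $k=k_\ell$ to the sets $N(A)$ of the candidates assigned to $\ell$, and obtain a family $\mathcal{J}_\ell$. We branch over all tuples $(J_1,\dots,J_L)\in\mathcal{J}_1\times\dots\times\mathcal{J}_L$. In the branch of a tuple, Step~2 adds the functions
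$$f_j/\tau_\ell,\qquad \ell\in[L],\ j\in J_\ell.$$
The search tree has depth at most $R$, and each node has at most $(65K^2)^L$ children. The sets $\cH_r$ have at most $KL$ members, so each node is computed in polynomial time. This gives the running time.

Let $B_\ell=\{j: f_j(S^*)>\tau_\ell\}$, so that $|B_\ell|<k_\ell$. By Lemma~\ref{lemguess}, at every branching there is a tuple in which each $J_\ell$ avoids $B_\ell$ and meets $N(A)$ for at least a $1/192$ fraction of the candidates assigned to $\ell$. The functions added for this tuple are at most 1 on $S^*$, and they reject all those candidates. By Theorem~\ref{thmrounds}, the branch that always follows such a tuple returns an acceptable set.
\end{proof}

Theorem~\ref{thmquant} preserves the ranks exactly. If a small change of the rank is tolerated, then one quantile can be handled in polynomial time. This parallels the approximation scheme of~\cite{GKP17}.

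\begin{cor}\label{corbi}
Fix a rational $\epsilon\in(0,1]$. Let $k'=\lceil(1+\epsilon)k\rceil\leq K$ and $\tau>0$. If some $S^*\in\Phi$ has $f_{(k)}(S^*)\leq\tau$, then a set $S\in\Phi$ with $f_{(k')}(S)\leq\rho\tau$ can be found in expected time $n^{O(1/\epsilon)}$ times a polynomial in the input length.
\end{cor}
\begin{proof}
Call $A$ acceptable if $f_{(k')}(A)\leq\rho\tau$. In Step~2, add each function $f_j/\tau$ independently with probability $q=1/(1+\epsilon k)$. With probability at least $(1-q)^k\geq e^{-1/\epsilon}$, none of the added functions exceeds 1 on $S^*$. Condition on this event. Each candidate $A$ has at least $k'-k+1\geq 1/q$ indices $j$ with $f_j(A)>\rho\tau$ and $f_j(S^*)\leq\tau$, so it is rejected with probability at least $1-1/e$. The round is then productive with probability at least $1-1/e-1/192>1/2$. By Theorem~\ref{thmrounds}, one run succeeds with probability at least $(e^{-1/\epsilon}/2)^R=n^{-O(1/\epsilon)}$. We repeat until a run succeeds.
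\end{proof}

\subsection{The general OWA criterion}

We can now prove the main result.

\begin{thm}\label{thmmain}
For every weight vector $\pmb{w}$, \textsc{Min-Owa Symmetric Cut} is approximable within $16\rho=O(\log n)$ by a deterministic algorithm with running time $K^{O(L(\pmb{w})\log n)}\,|I|^{O(1)}$.
\end{thm}
\begin{proof}
Let $k_1<\dots<k_L$ be the ranks that define $L=L(\pmb{w})$. Put $k_0=0$, $W_0=0$, $k_{L+1}=K+1$, and
$$G(S)=\sum_{\ell\in[L]}W_{k_\ell}\,f_{(k_\ell)}(S).$$
The ranks in $[k_\ell,k_{\ell+1})$ have total weight at most $2W_{k_\ell}$, and the costs at these ranks are at most $f_{(k_\ell)}(S)$. The ranks in $(k_{\ell-1},k_\ell]$ have total weight at least $W_{k_\ell}/2$, and the costs at these ranks are at least $f_{(k_\ell)}(S)$. As the weights before $k_1$ are zero, we obtain
\begin{equation}\label{proxy}
G(S)/2\leq\OWA(S)\leq 2G(S).
\end{equation}

Let $S^*$ be optimal, and let $T\geq\OPT$ be positive. We enumerate all vectors $(a_1,\dots,a_L)$ of positive integers with sum at most $2L$. There are $\binom{2L}{L}\leq 4^L$ of them. For each, we run the algorithm of Theorem~\ref{thmquant} with
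$$\tau_\ell=\frac{2Ta_\ell}{L\,W_{k_\ell}},\qquad\ell\in[L],$$
and we keep the best set returned. By~(\ref{proxy}) we have $G(S^*)\leq 2T$. So the vector given by $a_\ell=\lfloor L\,W_{k_\ell}f_{(k_\ell)}(S^*)/(2T)\rfloor+1$ is among those enumerated. For this vector $f_{(k_\ell)}(S^*)\leq\tau_\ell$ for all $\ell$, and hence a set $S$ is returned with
$$\OWA(S)\leq 2G(S)\leq 2\rho\sum_{\ell\in[L]}W_{k_\ell}\tau_\ell\leq 8\rho T.$$
Observation~\ref{obsT} completes the proof.
\end{proof}

For the median, and for the $k$th largest cost with any $k$, the running time is $K^{O(\log n)}|I|^{O(1)}$. It is quasi-polynomial for all the criteria in Table~\ref{tabsc}. If the costs are polynomially bounded, then no assumption on the weights is needed, and the weights need not even be known in advance.

\begin{cor}\label{corlist}
In time $K^{O(\log U\log n)}|I|^{O(1)}$ one can compute a list of feasible sets such that, for every $S^*\in\Phi$, some set $S$ on the list satisfies
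$$f_{(k)}(S)\leq 2\rho\,f_{(k)}(S^*)\quad\text{for all }k\in[K].$$
In particular, the list contains a $2\rho$-approximate solution for every weight vector.
\end{cor}
\begin{proof}
Use the thresholds $1/(2\rho),1,2,4,\dots,2^{\lceil\log U\rceil}$. For every assignment of ranks $k(\tau)\in[K+1]$ to the thresholds $\tau$, run the algorithm of Theorem~\ref{thmquant}, omitting the thresholds of rank $K+1$. The list consists of all sets returned.

Given $S^*$, consider the assignment $k(\tau)=1+|\{j: f_j(S^*)>\tau\}|$. It satisfies the assumption of Theorem~\ref{thmquant}, so some set $S$ is returned. For $k\in[K]$, let $\tau$ be the smallest threshold with $\tau\geq f_{(k)}(S^*)$. Then $k(\tau)\leq k$, and so $f_{(k)}(S)\leq\rho\tau$. If $f_{(k)}(S^*)\geq 1$, then $\tau\leq 2f_{(k)}(S^*)$. If $f_{(k)}(S^*)=0$, then $f_{(k)}(S)\leq 1/2$, which means that $f_{(k)}(S)=0$.
\end{proof}

\section{The problem with slowly growing weights}\label{secslow}

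In this section we identify weights for which the branching can be avoided. The simplest case is that of nonincreasing weights.

\begin{obs}\label{obsnoninc}
For nonincreasing weights, \textsc{Min-Owa Symmetric Cut} is approximable within $2\rho$ in polynomial time.
\end{obs}
Indeed, let $S^*$ be optimal and let $T\geq\OPT$ be positive. Call $A$ acceptable if $\OWA(A)\leq\rho T$. For each candidate $A$, take a permutation $\sigma$ that sorts its costs in nonincreasing order, and add the function $h=\sum_kw_kf_{\sigma(k)}/T$. It rejects $A$, and $h(S^*)\leq\OWA(S^*)/T\leq 1$ by the rearrangement inequality. So Theorem~\ref{thmrounds} and Observation~\ref{obsT} apply.

Convexity is not needed for a polynomial running time. For a positive integer $p$, say that the weights have \emph{growth} $p$ if
$$W_{\min\{2k,K\}}\leq 2^pW_k\quad\text{for all }k\in[K].$$
Nonincreasing weights have growth~1. The increasing weights proportional to $1,2,\dots,K$ have growth~2, and the weights defined by $W_k=(k/K)^p$ have growth~$p$.

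\begin{thm}\label{thmslow}
Fix $p$. For weights of growth $p$, there is a randomized algorithm for \textsc{Min-Owa Symmetric Cut} which runs in expected polynomial time and returns an $O((\log n\log K)^{p+1})$-approximate solution with probability at least $1/2$.
\end{thm}
\begin{proof}
Put $\Lambda=\lfloor\log K\rfloor+1$, $\gamma=4R\Lambda$ and $\beta=\rho\Lambda(4\gamma)^p$. Iterating the growth condition gives
\begin{equation}\label{growth}
W_k\leq(2\gamma)^p\,W_{\lceil k/\gamma\rceil},\qquad k\in[K].
\end{equation}
Let $S^*$ be optimal, and let $T\geq\OPT$ be positive. Call $A$ acceptable if $\OWA(A)\leq\beta T$. Splitting the ranks at the powers of two shows that $\OWA(A)\leq 2^p\sum_kW_kf_{(k)}(A)$, where $k$ runs over the $\Lambda$ powers of two in $[K]$. So for every unacceptable $A$ there is a rank $k$ with
\begin{equation}\label{wit}
W_kf_{(k)}(A)>\rho\,(2\gamma)^p\,T.
\end{equation}

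In Step~2, draw independent $a_1,\dots,a_K\in[K]$ with $\Pr[a_j\geq a]=1/a$ for $a\in[K]$, and form the functions
$$h_j=W_{\lceil a_j/\gamma\rceil}\,f_j/T,\qquad j\in[K].$$
Take a candidate $A$ and a rank $k$ as in~(\ref{wit}). With probability at least $1-(1-1/k)^k\geq 1-1/e$, one of the $k$ most expensive scenarios $j$ of $A$ has $a_j\geq k$. In that case $h_j$ rejects $A$, by~(\ref{growth}) and~(\ref{wit}). So a draw makes the round productive with probability greater than $1/2$. We can check whether it does. We redraw until it does, and add only the functions of the last draw.

Order the scenarios by nonincreasing cost of $S^*$. If scenario $j$ is in position $i$, then $W_if_j(S^*)\leq\OWA(S^*)\leq T$. Hence $h_j(S^*)\leq 1$ unless $a_j>\gamma i$. Thus a single draw contains a function exceeding 1 on $S^*$ with probability at most $\sum_{i\in[K]}1/(\gamma i)\leq\Lambda/\gamma$. For the last draw of a round this probability is at most $2\Lambda/\gamma=1/(2R)$. So, with probability at least $1/2$, no such function is ever added, and Theorem~\ref{thmrounds} yields an acceptable set. By Observation~\ref{obsT}, the ratio is $2\beta=O((\log n\log K)^{p+1})$.
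\end{proof}

\section{Lower bounds}\label{seclow}

We now show that the exponent in Theorem~\ref{thmmain} must grow with both $n$ and $L$, even for graphs. The first bound is a direct consequence of Theorem~\ref{thmjaffke}.

\begin{cor}\label{cormed}
Unless ETH fails, no algorithm with running time $(nK)^{o(\log n/(\log\log n)^2)}$ approximates \textsc{Min-Owa Global Cut} within any finite ratio, even for the median and 0-1 edge costs.
\end{cor}
\begin{proof}
We wish to decide whether a multigraph with $p$ labels has a cut with at most $b$ labels, where $0\leq b<p$. Take the complete graph on the same vertices. Under scenario $j\in[p]$, a pair of vertices costs 1 if it is joined by an edge with label $j$, and 0 otherwise. Add $p-b$ scenarios in which all pairs cost 1, and $b+1$ scenarios in which all pairs cost 0. Then $K=2p+1$. The median cost of a cut is zero exactly when at most $p$ of its costs are positive, that is, when the cut has at most $b$ labels. An algorithm with a finite ratio must find such a cut if there is one.
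\end{proof}

So for the median, the exponent $O(\log n)$ is optimal up to a factor of $(\log\log n)^2$. The next theorem shows that many scales restore the inapproximability known for the other network problems.

\begin{thm}\label{thmscales}
It is NP-hard to approximate \textsc{Min-Owa Global Cut} within $2^{nK}$ when the weights and costs are unrestricted. Unless ETH fails, this ratio cannot be achieved for weights with at most $L$ scales in time $g(L)\,|I|^{o(L)}$, for any computable function $g$.
\end{thm}
\begin{proof}
We reduce from the problem of deciding whether a simple graph $H$ with vertex set $[q]$ has a clique of size $L$, where $2\leq L\leq q$. This problem is NP-hard, and under ETH it cannot be solved in time $g(L)q^{o(L)}$~\cite{CHKX06}.

Number the pairs $(i,i')$ with $1\leq i<i'\leq L$ by $e=1,\dots,m$. The set $V$ consists of vertices $u_e$ and $u_{e,a}$, for $e\in[m]$ and $a\in[q]$, and of two further vertices $u_{m+1}$ and $z$. We define edge sets $E_{i,a}$ for $i\in[L]$ and $a\in[q]$. For the $e$th pair $(i,i')$ and all $a,a'\in[q]$:
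\begin{itemize}
\item $E_{i,a}$ contains an edge from $u_e$ to $u_{e,a}$;
\item $E_{i',a'}$ contains an edge from $u_{e,a}$ to $u_{e+1}$ if $a$ and $a'$ are adjacent in $H$, and from $u_{e,a}$ to $z$ otherwise.
\end{itemize}
The directions serve only the analysis. In addition, each $E_{i,a}$ contains the special edge $u_1u_{m+1}$.

Choose $a_1,\dots,a_L\in[q]$ and consider the union of the sets $E_{i,a_i}$. Apart from the special edge, exactly one edge leaves each vertex other than $u_{m+1}$ and $z$, and there is no directed cycle. These edges thus form two trees, rooted at $u_{m+1}$ and $z$, which together cover $V$. The path from $u_1$ tests all pairs in turn. It ends at $u_{m+1}$ if $a_1,\dots,a_L$ form a clique of size $L$, and at $z$ otherwise. Hence the union, with the special edge, is disconnected if and only if $a_1,\dots,a_L$ form such a clique.

Let $K=Lq$, $M=2^{nK}Ln^2+1$ and $\lambda_i=(Mn^2)^{L-i}$. The graph of our instance is the complete graph on $V$. Under scenario $(i,a)$, the edges of $E_{i,a}$ cost $M\lambda_i$ and all other edges cost $\lambda_i$. For every cut $S$ we have $\lambda_i\leq f_{i,a}(S)\leq Mn^2\lambda_i$. So all costs with first index $i$ are at least as large as all costs with first index $i+1$, and $f_{(iq)}(S)=\min_af_{i,a}(S)$. Set $w_{iq}=1/(c\lambda_i)$, where $c=\sum_i1/\lambda_i$, and let the other weights be zero. There are at most $L$ scales, and
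$$c\cdot\OWA(S)=\sum_{i\in[L]}\ \min_{a\in[q]}\frac{f_{i,a}(S)}{\lambda_i}.$$
The $i$th term is at most $n^2$ if some $E_{i,a}$ has no edge crossing the cut, and at least $M$ otherwise. So $c\cdot\OPT\leq Ln^2$ if $H$ has a clique of size $L$, and $c\cdot\OPT\geq M>2^{nK}Ln^2$ if it does not. The instance has size polynomial in $q$, and both claims follow.
\end{proof}

The structural assumptions of Theorem~\ref{thmmain} cannot be dropped either. It is NP-hard to decide whether some $s$-$t$ cut has median cost zero~\cite{KZ15}, so some condition on $\Phi$ is necessary. To see that symmetry is needed, regard such an instance as a directed graph. Add arcs $(v,s)$ for all $v\neq s$ and $(t,v)$ for all $v\neq t$, with cost 1 under every scenario. The cost of the arcs leaving a set is submodular. A nonempty proper subset is left by no new arc exactly when it contains $s$ and not $t$. Hence the median of directed global cuts cannot be approximated within any finite ratio in polynomial time unless P=NP, or in quasi-polynomial time unless ETH fails.

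\section{Summary}

We have shown that symmetric submodular costs, and global cuts in particular, admit an $O(\log n)$-approximation under every OWA criterion. The weights affect only the running time, through their number of scales. The running time is quasi-polynomial if either the weights have polynomial precision or the costs are polynomially bounded. If neither is restricted, then the problem is NP-hard to approximate within an exponential ratio. Table~\ref{tabsum} collects the results.

\begin{table}[ht]
\centering
\caption{Results for \textsc{Min-Owa Symmetric Cut} with unbounded $K$. Polynomial factors in the running times are omitted. The lower bounds assume ETH and hold for graphs.}\label{tabsum}
\footnotesize
\begin{tabular}{l|l|l|l}
\hline
Weights & Ratio & Running time & Excluded running time\\ \hline
nonincreasing & $O(\log n)$ & polynomial & \\
growth $p$ & $O((\log n\log K)^{p+1})$ & polynomial, randomized & \\
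median, any quantile & $O(\log n)$ & $K^{O(\log n)}$ & $(nK)^{o(\log n/(\log\log n)^2)}$ (median)\\
$L$ scales & $O(\log n)$ & $K^{O(L\log n)}$ & $g(L)|I|^{o(L)}$\\
all weights at once & $O(\log n)$ & $K^{O(\log U\log n)}$ & \\ \hline
\end{tabular}
\end{table}

Our lower bounds concern the running time, and they treat the two factors of the exponent $L\log n$ separately. We have not proved that their product is necessary, or that the ratio $O(\log n)$ is optimal. The constants in our algorithms are large, so the results are mainly of theoretical interest. It would also be interesting to characterize all the underlying problems for which the median can be approximated.

\end{document}
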